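\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\homo}{\mathsf{H}}
\newcommand{\Bd}{[\partial_2]}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{When Is a Random Simplicial Complex NTU Neutralized?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Optimal Homologous Chain Problem (OHCP) asks for a lightest integral chain homologous to a given one. A complex is non total-unimodularity neutralized, or \emph{NTU neutralized}, if the linear relaxation of this problem is exact for all input chains and all weights. We determine the limiting probability of this property for the Linial--Meshulam random $2$-complex $Y(n,p)$, over the whole range of $p$. The property is lost and then regained. Its probability follows an explicit curve down to zero at $np=1/2$, where total unimodularity disappears for good. It returns at $np=\frac23(\log n+\log\log n)+\xi$ with limiting probability $\exp(-\frac29e^{-3\xi})$. This is one third of the density at which the first homology vanishes. In this range the only obstruction is a pair of triangles that we call a neck. The same two thresholds govern the complexity of the OHCP on a typical complex: it is solvable in polynomial time below the first and above the second, and NP-hard under randomized reductions for $\frac12+\varepsilon\le np\le(\frac23-\varepsilon)\log n$. In dimension three and higher, neutralization never returns.
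\end{abstract}

\section{Introduction}

Tightening a cycle within its homology class is a basic task in computational topology. Over $\Z$, this task and its version for chains, the OHCP, are integer programs. Dey, Hirani, and Krishnamoorthy \cite{DHK} showed that a linear program (LP) solves the OHCP when the boundary matrix is totally unimodular (TU), and that for a $2$-complex this means the absence of M\"obius strips. Dunfield and Hirani \cite{DH} showed that the general problem is NP-complete. Krishnamoorthy and Smith \cite{KS} then found that additional triangles can make a M\"obius strip harmless. They introduced NTU neutralized complexes, on which the LP always has an integral optimum, and proved that every $2$-complex with $\homo_1=0$ is one.

Thus a new triangle can destroy neutralization, by closing up a M\"obius strip, and can also restore it. We ask which effect prevails as triangles are added at random. The answer measures how much larger the neutralized class is than the TU class, and how many tractable complexes it misses.

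The standard model is the complex $Y(n,p)$ of Linial and Meshulam \cite{LM}. It has $n$ vertices and all edges, and contains each triangle independently with probability $p$. We write $\lambda=np$. The first homology vanishes at $\lambda\approx2\log n$, both over $\Z_2$ \cite{LM} and over $\Z$, as shown by {\L}uczak and Peled \cite{LP} following \cite{HKP}. Newman and Paquette \cite{NP} proved that above $\frac32\log n$ all integral homology comes from edges that lie in no triangle. If these edges are discarded, the $\Z_2$ homology vanishes at $\lambda\approx\log n$, by a theorem of Cooley, Haxell, Kang, and Spr\"ussel \cite{CHKS}. Combined with \cite{KS}, the integral results give neutralization above $\frac32\log n$. We know of no earlier study of neutralization, or of the complexity of the OHCP, in this model.

\paragraph{Our Contributions:}
Let $\lambda^*=\frac23(\log n+\log\log n)$. We prove in Theorem~\ref{thm-main} that
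\[
\Pr[Y(n,p)\text{ is neutralized}]\ \longrightarrow\
\begin{cases}
F(\alpha) & \text{if }\lambda\to\alpha<\frac12,\\
0 & \text{if }\liminf\lambda\ge\frac12\text{ and }\lambda-\lambda^*\to-\infty,\\
\exp(-\frac29e^{-3\xi}) & \text{if }\lambda-\lambda^*\to\xi,\\
1 & \text{if }\lambda-\lambda^*\to+\infty,
\end{cases}
\]
where $F(\alpha)=\exp(-\frac1{10}\alpha^5-\frac23\alpha^6-\cdots)$ is given by a count of lattice walks. The probability of a TU boundary matrix has the same limit in the first case, and limit $0$ in the other three.

We also describe how neutralization returns. With high probability, at all densities from $0.6\log n$ onward the complex is neutralized exactly when it has no neck, and in that case splitting its vertices turns the OHCP into a minimum cost flow problem (Theorem~\ref{thm-structure}).

Between the thresholds, the failure is not special to linear programming. For $\frac12+\varepsilon\le\lambda\le(\frac23-\varepsilon)\log n$, we encode maximum cut problems of polynomial size in a typical complex, using only the input chain and the weights. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm handles even a constant fraction of these complexes (Theorem~\ref{thm-complexity}). So neutralization locates the return of tractability to first order. Total unimodularity does not detect it, and the condition $\homo_1=0$ is late by a factor of three.

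\subsection{Three examples, and some intuition}

Start with the complete $2$-complex on $n\ge6$ vertices, and fix four vertices $a,b,c,d$. We thin it out in three ways, each giving $\homo_1\cong\Z$.

First remove all triangles on the edge $ac$. Detaching one end of this edge kills $\homo_1$ and leaves the boundary matrix unchanged, so the complex is neutralized. Next, remove instead all triangles on $ac$ and $cb$ except $abc$. Moving the corner of $abc$ from $c$ to a new vertex has the same effect, and the complex is again neutralized.

Finally, remove all triangles on $ac$, $cb$, and $bd$ except $abc$ and $bcd$. These two triangles form a ribbon attached to the rest of the complex along the disjoint edges $ab$ and $cd$. This is a neck. No vertex can be split off it. The rest of the complex contains a second ribbon from $ab$ to $cd$ that completes it to a M\"obius strip, and nothing neutralizes this strip.

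In $Y(n,p)$, the expected numbers of these three configurations have orders $n^2e^{-\lambda}$, $n^2\lambda e^{-2\lambda}$, and $n^2\lambda^2e^{-3\lambda}$. The first two account for the thresholds of \cite{LM} and \cite{CHKS}, and the third gives $\lambda^*$. We must show that there are no other obstructions near $\lambda^*$, including torsion of any order, and that necks can be joined up at will as soon as $\lambda>\frac12$.

\section{Background}

All complexes are finite, and chains and homology are integral unless stated otherwise. We write $xy$ or $(x,y)$ for an oriented edge, so that $yx=-xy$. An OHCP instance on a $2$-complex $K$ consists of a $1$-chain $\vc$ and edge weights $w_e\ge0$. The problem is
\[
\min\ \sum_e w_e|x_e|\qquad\text{subject to}\qquad \vx=\vc+\Bd\,\vy,\quad \vy\text{ integral}.
\]
The OHCP LP allows $\vy$ to be real. We call $K$ \emph{(NTU) neutralized} if the LP has an integral optimal solution for every instance. In \cite{KS} the term is defined through minimal non-TU submatrices, and the main theorem there connects that definition to the LP. We work with the LP property directly. If $\Bd$ is TU, then all basic solutions of the LP are integral \cite{DHK}, so $K$ is neutralized.

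A \emph{splitting} of $K$ is a complex from which $K$ arises by identifying vertices, with no two edges or triangles identified. It has the same matrix $\Bd$, and hence the same OHCP. The \emph{normalization} $\widehat K$ is the splitting with one copy of each vertex for each component of its link. Every cycle of $\widehat K$ is a cycle of every other splitting. So if some splitting has $\homo_1=0$, then $\homo_1(\widehat K)=0$. The next lemma is \cite[Thm.~8.1]{KS} applied to $\widehat K$.

\begin{lemma}\label{lem-flow}
If $\homo_1(\widehat K)=0$, then $K$ is neutralized, and its OHCP is a minimum cost flow problem.
\end{lemma}
\begin{proof}
Over both $\Z$ and $\mathbb R$, a chain is homologous to $\vc$ exactly when it has the same boundary in $\widehat K$. These are flow conservation constraints with integral demands, so there is an integral optimum.
\end{proof}

The \emph{blocks} of $K$ are the maximal sets of triangles connected through shared edges. The OHCP splits into independent problems on the blocks. A subcomplex $L$ is \emph{faithful} if every $1$-chain of $L$ that bounds in $K$ also bounds in $L$.

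A \emph{ladder} of length $k$ is a sequence $\rho_0,\dots,\rho_k$ of oriented edges, its \emph{rungs}, in which each step has the form $(x,y)\to(z,y)$ or $(x,y)\to(x,z)$ for a triangle $xyz$ of $K$. Let $\sigma_i=xyz$ be the oriented triangle of step $i$, and call its third edge a \emph{side edge}. Then
\begin{equation}\label{eqn-ladder}
\partial\sigma_i=\rho_{i-1}-\rho_i\pm(\text{side edge}).
\end{equation}
A ladder is a \emph{strip} if each step brings in a vertex that has not appeared before. A strip read backwards is again a strip.

Give the triples of $[n]$ independent birth times, uniform on $[0,n]$, and let $Y(\lambda)$ consist of all edges and the triples born by time $\lambda$. Then $Y=Y(\lambda)$ is distributed as $Y(n,p)$ with $p=\lambda/n$. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$. We use the method of moments in its usual form: if the $r$th factorial moment of a count tends to $\nu^r$ for each $r$, then the count is asymptotically Poisson with mean $\nu$ \cite[Chap.~6]{JLR}.

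\section{M\"obius Strips in Sparse Complexes}

We begin with $\lambda\le\frac12+o(1)$, before a giant block has formed \cite{CKP}. Here we show that M\"obius strips are never neutralized, and count them.

\begin{definition}
A \emph{twisted loop} is a ladder with distinct triangles and with $\rho_k=-\rho_0$. It is \emph{chordless} if $\rho_1,\dots,\rho_k$ are distinct edges and none of them is a side edge.
\end{definition}

The following is the form of \cite[Thm.~5.13]{DHK} that we need.

\begin{lemma}\label{lem-loop}
If $\Bd$ is not TU, then $K$ contains a chordless twisted loop.
\end{lemma}
\begin{proof}
A minimal non-TU submatrix is square and nonsingular, and has an even number of nonzero entries in each row and column \cite{Camion}. Each column therefore has exactly two, and by counting so does each row. By minimality, its rows and columns are the rungs and triangles of a single closed ladder in which no rung is a side edge. If $\rho_k=\rho_0$, then \eqref{eqn-ladder} makes the submatrix singular.
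\end{proof}

Given a twisted loop of length $k$, list the successive first endpoints of its rungs, and then the successive second endpoints. Each list ends where the other begins. They join into a closed sequence $v_0,v_1,\dots,v_k=v_0$, whose consecutive pairs are the side edges. Each rung has the form $(v_i,v_j)$, and we call $j-i$ its \emph{gap}. The gaps $g_0,\dots,g_k$ change by $\pm1$ at each step, and $g_0+g_k=k$. The loop is determined by $v_0,\dots,v_{k-1}$ and these $k$ signs. Hence the expected number of twisted loops of length $k$ in $Y$ is at most $(2\lambda)^k$.

Suppose $v_0,\dots,v_{k-1}$ are distinct. Then the loop is chordless exactly when all gaps lie in $[2,k-2]$. Conversely, every such sequence of gaps gives a chordless twisted loop, because $i+j$ takes different values modulo $k$ on the $k$ rungs. The triangles form a M\"obius strip with $k$ vertices, which we call a \emph{band}. Each band arises from $4k$ loops, by the choices of first rung, its orientation, and the direction of travel.

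Let $W_k$ be the number of sequences $g_0,\dots,g_k$ in $\{2,\dots,k-2\}$ with steps $\pm1$ and $g_0+g_k=k$. For example, $W_5=2$ and $W_6=16$. Define
\begin{equation}\label{eqn-F}
F(\alpha)=\exp\Bigl(-\sum_{k\ge5}\frac{W_k}{4k}\,\alpha^k\Bigr),\qquad 0\le\alpha\le\tfrac12 .
\end{equation}
We have $W_k\le2^k$. Also $W_k/2^k\to1$, since most choices of signs keep all gaps within $o(k)$ of $k/2$. So $F(\alpha)>0$ for $\alpha<\frac12$, and $F(\frac12)=0$.

\begin{lemma}\label{lem-sparse}
Let $\lambda\to\alpha\le\frac12$. Then the probability that $Y$ is neutralized and the probability that $\Bd$ is TU both tend to $F(\alpha)$. If $\alpha<\frac12$, then whp each block has a TU boundary matrix after at most one of its triangles is deleted.
\end{lemma}
\begin{proof}
Fix $k_0$, and call a band \emph{short} if its length is at most $k_0$. The expected number of short bands tends to $\nu=\sum_{k\le k_0}W_k\alpha^k/(4k)$. Any $j$ triangles of a band of length $k>j\ge1$ span at least $j+1$ vertices, since their side edges do. So a union of distinct bands has more triangles than vertices unless the bands are vertex-disjoint. Only disjoint tuples contribute to the factorial moments in the limit, and the probability of having no short band tends to $e^{-\nu}$.

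Call a band \emph{exposed} if its block is obtained from it by attaching triangles one at a time, each along an existing edge and with a new vertex. Condition on the presence of a given short band, and explore its block one edge at a time. The exploration is dominated by a branching process whose offspring law is twice a $\mathrm{Bin}(n,p)$ variable. The limiting law has mean $2\alpha\le1$ and gives almost sure extinction, so the size of the block is bounded in probability. In a bounded number of steps, the probability of finding a new triangle whose third vertex has already appeared tends to $0$. Hence the expected number of short bands that are not exposed tends to $0$.

An exposed band $L$ is a deformation retract of its block, so it is faithful. Give its side edges weight $0$ and all other edges weight $1$, and let $\vc=\rho_0$. By \eqref{eqn-ladder}, the chain $\vy=-\frac12\sum_i\sigma_i$ has cost $0$. An integral solution of cost $0$ could be taken inside $L$. But the rung coefficients of an integral boundary in $L$ have even sum, so there is none. Thus $Y$ is not neutralized. Letting $k_0\to\infty$, we get $\limsup\Pr[Y\text{ is neutralized}]\le F(\alpha)$. This settles the case $\alpha=\frac12$.

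Now let $\alpha<\frac12$. The expected number of twisted loops that are longer than $k_0$, or that repeat a vertex $v_j$, is at most $\sum_{k>k_0}(2\lambda)^k+o(1)$. As $k_0$ is arbitrary, whp every chordless twisted loop is an exposed band, and the probability that there is none tends to $F(\alpha)$. Lemma~\ref{lem-loop} gives $\liminf\Pr[\Bd\text{ is TU}]\ge F(\alpha)$, and both limits follow.

Finally, a chordless loop in the block of an exposed band uses none of the attached triangles. Indeed, the latest one used would share at most one edge with the other triangles of the loop. Deleting one triangle of the band therefore leaves a TU matrix.
\end{proof}

\section{Necks}

\begin{definition}
A path $a\,c\,b\,d$ on four distinct vertices is a \emph{neck} of $K$ if $abc$ and $bcd$ are triangles of $K$, and no other triangle contains any of the \emph{inner edges} $ac$, $cb$, $bd$. The oriented edges $(a,b)$ and $(c,d)$ are its \emph{ends}.
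\end{definition}

Thus a neck is a strip $(a,b)\to(c,b)\to(c,d)$. We identify a path with its reverse. Put
\[
\mu=\tfrac12\,n^2\lambda^2e^{-3\lambda}.
\]
If $\lambda-\lambda^*\to\xi$, then $\mu\to\frac29e^{-3\xi}$. Since $\mu$ is a unimodal function of $\lambda$, we have $\mu\to\infty$ whenever $\lambda\ge\frac12$ and $\lambda-\lambda^*\to-\infty$.

\begin{lemma}\label{lem-necks}
\begin{enumerate}
\item[(a)] Let $0<\lambda\le\log n$. Let $\mathcal P$ be any set of paths with three edges, and let $X$ count its members that are necks of $Y$. Then $\E X\sim|\mathcal P|p^2e^{-3\lambda}$, and $\Pr[X=0]=O(p+1/\E X)$.
\item[(b)] The probability that $Y$ has no neck tends to $\exp(-\frac29e^{-3\xi})$ if $\lambda-\lambda^*\to\xi$, and to $1$ if $\lambda-\lambda^*\to+\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
A given path is a neck with probability $\pi=p^2(1-p)^{3n-10}$. This gives $\E X$, and also the last claim of (b).

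A neck through a given triangle of $Y$ is determined by choosing its middle edge and one more inner edge in that triangle. So each neck shares a triangle with at most $12$ necks, itself included. Necks that share no triangle share no inner edge. For fixed $r$, any $3r$ distinct edges lie in $3rn-O(1)$ triples. Hence the probability that $r$ given paths are necks with pairwise distinct triangles is at most $(1+O(p))\pi^r$. For vertex-disjoint paths it equals $\pi^r$. Therefore $\E X^2\le(1+O(p))(\E X)^2+12\,\E X$, and Chebyshev's inequality gives (a).

Let $\lambda-\lambda^*\to\xi$, let $X$ count all necks, and let $T_r$ count ordered $r$-tuples of necks with pairwise distinct triangles. We have just seen that $\E T_r\sim\mu^r$. Since $T_r\ge(X-12r)^r$ when $X\ge12r$, every moment of $X$ is bounded. Two distinct necks with a common triangle have $f\le3$ triangles, at most $f+2$ vertices, and at least four inner edges in total. The expected number of such pairs is $O(n^2\lambda^3e^{-4\lambda})=o(1)$. So $T_r=X(X-1)\cdots(X-r+1)$ whp. By the Cauchy--Schwarz inequality, the expectations of the two sides differ by $o(1)$. Thus $X$ is asymptotically Poisson with mean $\frac29e^{-3\xi}$.
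\end{proof}

\section{The Structure of Dense Complexes}

We now show that at large densities necks are the only obstruction. To treat all torsion at once, we use a cocycle with values in $\homo_1(Y)$ itself.

\begin{definition}
A \emph{labeling} of $Y$ is a homomorphism $\varphi$ from the $1$-chains of $Y$ to $\homo_1(Y)$ that sends each cycle to its homology class. Its \emph{support} $S$ is the graph of edges on which $\varphi\ne0$. The \emph{clusters} of $S$ are the classes of the equivalence relation on its edges generated by lying in a common triangle of $Y$.
\end{definition}

Every cycle that avoids $S$ is a boundary. No triangle of $Y$ contains exactly one edge of $S$, and hence none contains exactly one edge of a given cluster. When triangles are added to $Y$, composing $\varphi$ with the induced map on homology gives a labeling of the new complex with support inside $S$.

The next two lemmas follow the strategy of \cite{HKP,LP}. Those papers work over one field at a time, whereas we track an integer lattice.

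\begin{lemma}\label{lem-shadow}
If $\lambda\to\infty$, then whp all but $o(n^3)$ of the $3$-cycles $xy+yz+zx$ bound in $Y$.
\end{lemma}
\begin{proof}
Add the triples in order of birth, and let $\Lambda_i$ be the lattice generated by the first $i$ boundaries. Its covolume in its real span is at least $1$, because the Gram determinant of a basis is a positive integer. We give the zero lattice covolume $1$. A step that raises the rank multiplies the covolume by at most $\sqrt3$. Any other step that changes the lattice divides the covolume by at least $2$. So the lattice changes at most $2\binom n2\le n^2$ times.

Let $q_i$ be the fraction of triples whose boundary is not in $\Lambda_i$. It is nonincreasing, and step $i+1$ changes the lattice with conditional probability at least $q_i$. Hence $m\,\E q_m\le n^2$. For $m=\lfloor\frac p2\binom n3\rfloor$ this gives $\E q_m=O(1/\lambda)$, and whp $Y$ contains the first $m$ triples.
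\end{proof}

\begin{lemma}\label{lem-degree}
Whp $Y(0.6\log n)$ has a labeling whose support has maximum degree at most $n/50$.
\end{lemma}
\begin{proof}
We may assume that $Y=Y(0.6\log n)$ contains two independent copies $Y_0,Y_1$ of $Y(0.3\log n)$. By Lemma~\ref{lem-shadow} and averaging, whp some vertex $v_0$ lies in only $o(n^2)$ $3$-cycles that do not bound in $Y_0$. Let $\varphi_0$ vanish on the edges at $v_0$, and send every other edge $xy$ to the class of $v_0x+xy+yv_0$. This is a labeling of $Y_0$ whose support $S_0$ has $o(n^2)$ edges.

Call a vertex \emph{heavy} if its degree in $S_0$ exceeds $n/100$, and \emph{light} otherwise. There are $o(n)$ heavy vertices. For heavy $v$, let $G_v$ be the graph on the light vertices formed by the edges $xy\notin S_0$ with $vxy\in Y_1$. If $G_v$ has no component with at least $0.99n$ vertices, then the light vertices can be divided into two sets of size at least $n/300$ with no edge of $G_v$ between them. Each such division is crossed by $\Omega(n^2)$ pairs outside $S_0$. So this event has probability at most $2^ne^{-\Omega(n\log n)}$, and whp every $G_v$ has such a component.

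Now regard $\varphi_0$ as a labeling of $Y$. For $xy\in G_v$, the triangle $vxy$ gives $\varphi_0(vx)=\varphi_0(vy)$. Let $h(v)$ be the common value of $\varphi_0(vx)$ on the large component of $G_v$, and let $h=0$ on light vertices. Then $\varphi(xy)=\varphi_0(xy)-h(x)+h(y)$ is again a labeling. In its support, heavy vertices have degree at most $n/100$, and light vertices have degree at most $n/100+o(n)$.
\end{proof}

To bound the clusters we count them by breadth-first search, as is done for $\Z_2$ cocycles in \cite{CHKS}. The degree bound lets us ignore the values of $\varphi$.

\begin{lemma}\label{lem-clusters}
Whp, for every $\lambda\ge0.6\log n$, the complex $Y(\lambda)$ has a labeling whose support has maximum degree at most $n/50$ and whose clusters have at most three edges.
\end{lemma}
\begin{proof}
Use the labelings induced by the one in Lemma~\ref{lem-degree}. Put $\lambda_i=0.6\log n+i$ for $i\ge0$. Suppose that $C$ is a cluster with $k$ edges at some time in $[\lambda_i,\lambda_{i+1}]$. By the degree bound, at least $0.95nk$ triples contain exactly one edge of $C$. None of them is born by time $\lambda_i$.

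Also, $C$ can be explored from one of its edges by processing the known edges in turn. At each, we record triangles of the complex that contain it and contribute one or two edges of $C$ not yet known. This uses $j<k$ distinct triangles. They are all born by time $\lambda_{i+1}$, and each contains at least two edges of $C$.

We count the possible records. There are at most $n^2$ choices for the first edge, and at most $4^k$ for the numbers of triangles recorded at the $k$ edges. For each triangle there are at most $3n$ choices of its third vertex and the edges it contributes. The record determines $C$. So the probability that such a cluster exists is at most
\[
n^2\,4^k\,(3\lambda_{i+1})^k\,e^{-0.95\lambda_ik}\ \le\ n^2\bigl(n^{-0.56}e^{-i/2}\bigr)^k
\]
for large $n$. The sum over $k\ge4$ and $i\ge0$ is $O(n^{-0.24})$.
\end{proof}

\begin{theorem}\label{thm-structure}
Whp the following are equivalent, simultaneously for all $\lambda\ge0.6\log n$.
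\begin{enumerate}
\item[(a)] $Y(\lambda)$ is neutralized.
\item[(b)] $Y(\lambda)$ has no neck.
\item[(c)] The normalization of $Y(\lambda)$ has trivial first homology over $\Z$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ be the support from Lemma~\ref{lem-clusters}, and let $G$ be its complement graph. Every cycle of $G$ bounds, and any two vertices have more than $n/2$ common neighbors in $G$. Lemma~\ref{lem-flow} shows that (c) implies (a).

Assume (b). A cluster is a connected graph with at most three edges, so it is a star, a $3$-cycle, or a path with three edges. Every triangle that contains one of its edges contains at least two. A cluster that is a path with three edges would therefore be a neck. A cluster that is a $3$-cycle bounds a triangle sharing no edge with any other, and we give this triangle three new vertices. For a star with center $v$, the triangles on its edges have the form $vxy$, where $x,y$ are leaves and $xy\in G$. These edges $xy$ connect the leaves. We move the center of the star to a new vertex, choosing either end as the center if there is only one edge.

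In the resulting splitting, each cluster has become a separate triangle or a cone over a connected subgraph of $G$. So every cycle is homologous to a cycle of $G$. That cycle bounds, because $\Bd$ has not changed. This proves (c).

Finally, let $a\,c\,b\,d$ be a neck. We show that (a) fails. Define an integral cochain by $\psi(ac)=\psi(bc)=\psi(bd)=1$, and $\psi=0$ on all other edges. It vanishes on the boundary of every triangle of $Y$, and hence on every cycle of $G$. If an inner edge were in $G$, a common neighbor outside the neck would complete it to a cycle of $G$ with $\psi=\pm1$. So all three inner edges are in $S$. They fill a cluster, and it follows that $ab,cd\in G$.

Choose distinct vertices $u,v$ outside the neck with $bu,uc,dv,va\in G$. The cycle $ab+bu+uc+cd+dv+va$ lies in $G$, so it bounds. The cycle $ab+bd+dc+ca$ bounds the neck. Their sum is
\[
2\,ab+P+P',\qquad\text{where}\quad P=bu+uc+ca,\quad P'=bd+dv+va .
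\]
Give the six edges of $P$ and $P'$ weight $0$ and all others weight $1$, and let $\vc=ab$. The LP has the solution $\vx=-\frac12(P+P')$, of cost $0$. An integral solution of cost $0$ lies on this hexagon and has the same boundary as $ab$. So it equals $-kP-(1-k)P'$ for an integer $k$. But $\psi$ takes the value $2k-1$ on this chain, and the value $0$ on $ab$.
\end{proof}

\section{Surfaces in Complexes of Intermediate Density}

At lower densities the labeling argument is no longer available. We use necks in a different way, to certify that a surface in $Y$ is faithful. Encoding a graph problem in a nonorientable surface is a known idea; see \cite{MSW} for a related circulation problem. Our task is to find a prescribed surface, faithfully embedded, in a complex that we do not get to choose.

Let $\Gamma$ be a simple graph of maximum degree at most three. Let $\beta(\Gamma)$ be the least number of edges whose removal makes it bipartite.

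\begin{definition}
A \emph{$\Gamma$-surface} in $K$ consists of pairwise disjoint oriented triangles $\tau_u$, the \emph{hubs}, one for each vertex $u$ of $\Gamma$, and a strip for each edge $uv$ of $\Gamma$, with the following properties.
\begin{enumerate}
\item The strip of $uv$ starts at an oriented edge of $\partial\tau_u$ and ends at an oriented edge of $\partial\tau_v$. No hub edge is used twice.
\item The other vertices of a strip belong to no hub and to no other strip.
\item Each strip contains a neck of $K$, disjoint from the hubs, as two consecutive steps.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem-instance}
From a $\Gamma$-surface $L$ in $K$, one can construct in polynomial time an OHCP instance on $K$ with integer optimum $\beta(\Gamma)$ and LP optimum $0$.
\end{lemma}
\begin{proof}
We first show that $L$ is faithful. Choose one neck in each strip, and remove its triangles and inner edges from $L$. Each component of the remaining complex $L_0$ is built from a hub by attaching triangles with new vertices, so $\homo_1(L_0)=0$. Suppose $\partial\vy$ lies in $L$, and let $\vy'$ be the part of $\vy$ on the removed triangles. No other triangle of $K$ contains a removed edge. So $\partial(\vy-\vy')$ is a cycle of $L_0$, and it bounds there. Hence $\partial\vy$ bounds in $L$.

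Give weight $1$ to the rungs, weight $0$ to the other edges of $L$, and weight $|E(\Gamma)|+1$ to the edges outside $L$. Let $\vc$ be the sum of the first rungs of the strips. It costs $|E(\Gamma)|$, so an optimal integral $\vx$ lies in $L$. By faithfulness we may take $\vy$ in $L$ as well.

Let $y_u$ be the coefficient of $\tau_u$, and let $s_1,\dots,s_k$ be the coefficients along the strip of $uv$. By \eqref{eqn-ladder}, the coefficients of $\vx$ on the rungs of this strip are
\[
1+y_u+s_1,\quad s_2-s_1,\quad\dots,\quad s_k-s_{k-1},\quad y_v-s_k .
\]
They sum to $1+y_u+y_v$, and all but the first vanish if every $s_i=y_v$. So the problem is to minimize $\sum_{uv}|1+y_u+y_v|$. Over the reals, $y_u=-\frac12$ gives $0$. Over the integers, each edge with $y_u\equiv y_v\pmod2$ costs at least $1$, so the optimum is at least $\beta(\Gamma)$. Assigning the values $0$ and $-1$ to the sides of a maximum cut attains this bound.
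\end{proof}

\begin{theorem}\label{thm-embed}
Fix $\varepsilon>0$ and let $\frac12+\varepsilon\le\lambda\le\log n$. Let $t=t(n)$ and $m=m(n)$ be positive integers with
\[
m/t\to\infty,\qquad m\le n^{1/20},\qquad \mu/m^4\to\infty .
\]
There is a polynomial time algorithm that, given $Y$, $m$, and $\Gamma$, finds a $\Gamma$-surface in $Y$ with probability $1-o(1)$, uniformly over all $\Gamma$ with at most $t$ vertices.
\end{theorem}
\begin{proof}
Choose $\eta>0$ with $\lambda_0=(1-6\eta)(\frac12+\varepsilon)>\frac12$. Choose an integer $D$ such that a Poisson variable of mean $\lambda_0$, capped at $D$, still has mean greater than $\frac12$. The algorithm queries triples for membership in $Y$, and never queries one twice. All probabilities below are conditional on the earlier queries.

\emph{Step 1: necks and hubs.} Choose disjoint vertex sets $A_i,B_i,C_i$ of size $\lfloor\eta n/m\rfloor$ for $1\le i\le m$, with unions $A,B,C$. Query all triples that meet both $A$ and $B$, and all triples inside $C$. This reveals all necks with $a,b\in A_i$ and $c,d\in B_i$, because their inner edges join $A$ to $B$. For each $i$, the expected number of these necks is $\Theta(\mu/m^4)$, so there is one whp by Lemma~\ref{lem-necks}(a). Also $C_i$ contains a triangle whp.

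By Markov's inequality, whp at least $m/2$ indices have both. For each such index, choose a neck and an oriented triangle. Call the two ends of the neck and the three boundary edges of the triangle \emph{terminals}. Every triple queried later will have a vertex outside $A\cup B\cup C$, and will meet at most one of $A,B,C$. So it was not queried in this step.

\emph{Step 2: a growth procedure.} We maintain a set of \emph{barred} vertices, initially $A\cup B\cup C$, and a set of \emph{spent} edges, initially empty. Whenever we query a triple, one of its edges becomes spent. We will check that at most $3\eta n+o(n)$ vertices are barred at any time.

A \emph{run} has a target $N$ with $N\to\infty$ and $N=o(n)$. It starts from an unspent oriented edge $\rho$ whose endpoints are barred and lie on at most $\eta n$ spent edges each. Before the run we bar every vertex that lies on more than $\eta n$ spent edges. To \emph{expand} an unspent edge $(x,y)$, we query all triples $xyz$ such that $z$ is neither barred nor already used in this run, and $xz,yz$ are unspent. Then we declare $xy$ spent. These triples have not been queried before. A run uses $O(N)$ vertices and spends only edges among them, so each expansion queries at least $(1-6\eta)n$ triples.

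Start a queue with $\rho$. Repeatedly remove an edge $(x,y)$ and expand it. Use the vertices $z$ that are found, up to $D$ of them, and add $(x,z)$ and $(z,y)$ to the queue for each. By the choice of $D$, the length of the queue dominates a random walk with bounded independent steps whose mean is bounded below by a positive constant. With probability bounded away from $0$, such a walk stays above a line of positive slope forever. In that event the queue reaches length $20N$ within $O(N)$ expansions. Otherwise we abandon the run.

Now take $20N$ edges $(x,y)$ from the queue and treat them in turn. Expand $(x,y)$. If a vertex $z$ is found, use it and expand $(x,z)$. If a vertex $z'$ is then found, use it and output $(z',z)$. Each attempt succeeds with probability at least $(1-e^{-1/2})^2>0.15$, so whp we obtain $N$ outputs.

To summarize, a run uses $O(N)$ vertices and spends $O(N)$ edges. With probability at least a constant $\theta>0$, it outputs $N$ pairwise disjoint unspent oriented edges. Each is joined to $\rho$ by a strip on the vertices of the run.

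\emph{Step 3: reservoirs.} Make a run from each terminal with target $s=\lceil n^{0.3}\rceil$, and bar its vertices when it ends. Call its output the \emph{reservoir} of the terminal. This step involves $O(ms)=o(n)$ vertices and spent edges. All five runs of an index succeed with probability at least $\theta^5$. As $m/t\to\infty$, whp this happens for at least $3t/2$ indices. From these, assign hubs to the vertices of $\Gamma$ and necks to its edges. It remains to join at most $3t$ prescribed pairs of oriented terminals by strips, with each terminal in at most one pair.

\emph{Step 4: linking.} Treat the pairs one at a time, making up to $s$ trials for each. Trial $j$ makes two runs with target $N=\lceil n^{0.9}\rceil$, from the $j$th edges of the two reservoirs. The vertices of the first run are barred for the duration of the second. Suppose both succeed, with outputs $M$ and $M'$. For all $(x,y)\in M$ and $(x',y')\in M'$ such that $xx'$, $yx'$, and $yy'$ are unspent, query $xyx'$ and $yx'y'$. Then declare all edges of $M\cup M'$ spent. If both triangles are present for some pair, the steps
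\[
(x,y)\to(x',y)\to(x',y')
\]
complete a strip between the two terminals, with the prescribed orientations. We then bar the vertices of both runs permanently, and go to the next pair of terminals.

In total we spend $O(tsN)=O(n^{1.25})$ edges. So $O(n^{0.25})$ vertices are barred for having many spent edges, and $O(tN)=O(n^{0.95})$ are barred by the trials. This confirms the bound on barred vertices. The reservoir edges are disjoint and their endpoints are barred. They therefore gain no spent edges between Step~3 and their own trial, and are legitimate starting edges.

Each spent edge rules out at most one pair in $M\times M'$, so at least $N^2/2$ pairs are tested. Their triples are distinct and have not been queried before. Since $p\ge1/(2n)$, a trial succeeds with probability at least
\[
\theta^2\bigl(1-(1-p^2)^{N^2/2}\bigr)\ \ge\ \theta^2n^{-0.2}/16 .
\]
The probability that some pair of terminals exhausts its trials is at most $3t\exp(-\theta^2n^{0.1}/16)=o(1)$. The barring of vertices gives the disjointness required of a $\Gamma$-surface.
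\end{proof}

\section{The Two Thresholds}

We can now state the main result. Recall that $\lambda=np$, that $\lambda^*=\frac23(\log n+\log\log n)$, and that $F$ is defined in \eqref{eqn-F}.

\begin{theorem}\label{thm-main}
The probability that $Y(n,p)$ is NTU neutralized tends to
\begin{enumerate}
\item[(a)] $F(\alpha)$, if $\lambda\to\alpha<\frac12$;
\item[(b)] $0$, if $\liminf\lambda\ge\frac12$ and $\lambda-\lambda^*\to-\infty$;
\item[(c)] $\exp(-\frac29e^{-3\xi})$, if $\lambda-\lambda^*\to\xi\in\mathbb R$;
\item[(d)] $1$, if $\lambda-\lambda^*\to+\infty$.
\end{enumerate}
The probability that $\Bd$ is TU tends to $F(\alpha)$ in case (a), and to $0$ in the other cases.
\end{theorem}
\begin{proof}
Case (a) is Lemma~\ref{lem-sparse}. In case (b), we may pass to a subsequence and assume that either $\lambda\to\frac12$ or $\lambda\ge\frac12+\varepsilon$. The first possibility is covered by Lemma~\ref{lem-sparse}. In the second we have $\mu\to\infty$. Apply Theorem~\ref{thm-embed} with $\Gamma$ a $3$-cycle, $t=3$, and $m=\lfloor\min(\mu^{1/5},n^{1/20})\rfloor$. By Lemma~\ref{lem-instance}, whp there is an instance with integer optimum $1$ and LP optimum $0$.

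Cases (c) and (d) follow from Theorem~\ref{thm-structure} and Lemma~\ref{lem-necks}(b). For the last claim, note that adding triangles cannot restore total unimodularity, and that it fails whp when $\lambda\to\frac12$.
\end{proof}

Say that an algorithm \emph{solves} a complex if it returns an optimal integral pair $(\vx,\vy)$ for every input chain and all rational weights on that complex.

\begin{theorem}\label{thm-complexity}
Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If $\lambda\le\frac12-\varepsilon$, or if $\lambda-\lambda^*\to+\infty$, then a polynomial time algorithm solves $Y(n,p)$ whp.
\item[(b)] Let $\frac12+\varepsilon\le\lambda\le(\frac23-\varepsilon)\log n$, where $p=p(n)$ is rational and computable in time polynomial in $n$. If a polynomial time algorithm solves $Y(n,p)$ with probability at least $\delta>0$ for all large $n$, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
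\end{theorem}
\begin{proof}
If $\lambda-\lambda^*\to+\infty$, then whp $\homo_1(\widehat Y)=0$. We compute $\vx$ as a minimum cost flow, and then find $\vy$ by solving a system of linear equations over $\Z$.

If $\lambda\le\frac12-\varepsilon$, we treat each block separately. By Lemma~\ref{lem-sparse}, applied along subsequences, whp each block has a triangle $\sigma$ whose deletion leaves a TU matrix. With $y_\sigma$ fixed at an integer, the basic solutions of the LP are integral. The LP value is a convex function of $y_\sigma$. So a best integer value of $y_\sigma$ is the floor or the ceiling of its value in an optimal LP solution. We try both values for every $\sigma$, and keep the best integral solution found. This proves (a).

For (b), it is NP-complete to decide whether $\beta(\Gamma)\le k$ for graphs of maximum degree three \cite{Yannakakis}. Fix a rational $\kappa$ with $0<\kappa\le\min(\varepsilon/2,1/20)$. Since $\mu\ge n^{3\varepsilon}/8$, Theorem~\ref{thm-embed} applies with $m=\lfloor n^\kappa\rfloor$ and $t=\lfloor n^{\kappa/2}\rfloor$. Given $\Gamma$, choose a sufficiently large $n$, polynomial in its size, with $t\ge|V(\Gamma)|$. Sample $Y$, search for a $\Gamma$-surface, and run the assumed algorithm on the instance of Lemma~\ref{lem-instance}. Accept if it returns a feasible integral pair of cost at most $k$. This never happens if $\beta(\Gamma)>k$. It happens with probability at least $\delta-o(1)$ if $\beta(\Gamma)\le k$.
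\end{proof}

\begin{remark}
Both theorems remain true if the input chain is required to be a cycle. Each of our bad instances has LP optimum $0$. So $\partial\vc$ is the boundary of a real chain on the edges of weight $0$, and hence of an integral chain on those edges. Subtracting that chain turns $\vc$ into a cycle and changes neither optimum.
\end{remark}

\section{Complexes of Higher Dimension}

The return of neutralization is special to $1$-chains. Let $Y_q(n,p)$ have a complete $(q-1)$-skeleton and contain each $q$-simplex independently with probability $p$. Here neutralization refers to the OHCP for $(q-1)$-chains. Let $L$ be the band on five vertices, with rungs $\rho_1,\dots,\rho_5$.

\begin{theorem}
Let $q\ge3$, and let $\omega$ be a simplex with $q-2$ vertices. No complex containing the join $\omega*L$ is neutralized. In particular, whp $Y_q(n,p)$ is not neutralized whenever $p\,n^{(q+3)/5}\to\infty$.
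\end{theorem}
\begin{proof}
Give weight $0$ to the $(q-1)$-faces of $\omega*L$ other than the five faces $\omega*\rho_i$, and weight $1$ to all remaining $(q-1)$-simplices. Let $\vc=\omega*\rho_5$. By \eqref{eqn-ladder}, the boundary of $\omega*\sum_i\sigma_i$ is $\pm2\vc$ plus faces of weight $0$. So the LP optimum is $0$.

Delete one vertex of $\omega$ to get a face $\omega'$, possibly empty. For an integral $(q-1)$-chain $\vx$, let $\Psi(\vx)$ be the sum modulo $2$ of the coefficients of $\partial\vx$ on the five faces $\omega'*\rho_i$. Then $\Psi$ vanishes on boundaries, and $\Psi(\vc)=1$. A simplex of weight $0$ contains one of these five faces only if it is the join of $\omega'$ with a triangle of $L$, and then it contains exactly two. So $\Psi$ vanishes on all chains of cost $0$, and the integer optimum is positive.

One, two, or at least three $q$-simplices of $\omega*L$ span at least $q+1$, $q+2$, or $q+3$ vertices, respectively. Hence the expected number of copies of each nonempty set of its $q$-simplices tends to infinity. The second moment method then gives a copy of $\omega*L$ whp.
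\end{proof}

\section{Discussion}

A random $2$-complex loses total unimodularity by the time it has about $n^2/12$ triangles. It is neutralized again from about $\frac19n^2\log n$ triangles on, although its first homology survives until about $\frac13n^2\log n$. Throughout this last interval the LP is exact for a reason that neither total unimodularity nor $\homo_1(Y)$ records.

Our hardness result leaves two narrow ranges open, namely $\lambda=\frac12+o(1)$ and $(\frac23-o(1))\log n\le\lambda\le\lambda^*+O(1)$. In the second there are only $n^{o(1)}$ necks, and it would be interesting to know how the best running time depends on their number. The hard instances also use weights chosen after the complex is seen. We do not know where the LP is exact for random weights. Finally, LP solutions on complexes built from point clouds are very often integral in practice \cite{Li}. Whether random \v{C}ech or Vietoris--Rips complexes have a neutralized phase with nontrivial homology remains open.

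\end{document}
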